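# The Exact Price of Class Imbalance in Reducing F-measure Optimization to Cost-Sensitive Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $F$-measure and the Jaccard index can be maximized by running a cost-sensitive learner on a grid of costs. The guarantee for this reduction multiplies the learner's excess error $\varepsilon$ by a factor of order $1/P$, where $P$ is the frequency of the positive class. We determine how far any black-box reduction can improve on it. With costs that depend only on the label, the factor cannot be removed. With costs that depend on the example, it can be traded for calls to the learner, and we find the exact rate of exchange. To reach an $F_1$-measure of $t$ when the optimum is $t^\star$, the optimal number of calls as $P\to0$ is
$$(1+o(1))\,\frac{\ln(1/P)}{\mathrm{kl}(\rho-\varepsilon\,\|\,\varepsilon)},\qquad \rho=\frac{t^\star-t}{(1-t)(2-t^\star)},$$
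provided that $\rho>2\varepsilon$. If $\rho<2\varepsilon$, no fixed number of calls suffices. For additive regret, our upper and lower bounds differ by only $O(\ln\ln(1/P))$ calls. The lower bound holds even for rounds of parallel calls, with arbitrary reweighting, relabeling and aggregation. The algorithms also cover the multilabel and multiclass micro-averaged measures.

## 1 Introduction

Error rates say little about a classifier when the class of interest is rare. Suppose that one example in ten thousand is positive. A classifier that errs on 1% of each class then raises about a hundred false alarms per hit, and its $F_1$-measure is about 0.02. The $F$-measure and the Jaccard index are used because they expose such failures.

Puthiya Parambath, Usunier and Grandvalet (2014, 2015) observed that these measures are pseudo-linear: their level sets are hyperplanes. They deduced a reduction to cost-sensitive classification that applies to every dataset and every class of classifiers. Its regret in $F_\beta$-measure is at most
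$$\Phi\cdot(2\varepsilon_0M+\varepsilon_1),\qquad \Phi=\frac1{\beta^2P}$$
(2015, Propositions 5 and 6). Here $\varepsilon_0$ is the mesh of the cost grid, $M$ bounds the norm of the error profiles, and $\varepsilon_1$ is the excess cost of the learner. A finer grid reduces the first term but leaves the second untouched. The guarantee is therefore void when $P$ is small compared with the learner's error, which is a regime the $F$-measure is meant for.

We ask what the best possible use of the same learner is. The answer depends on one number $\rho$, the normalized distance between the target and the optimum. For $\rho>2\varepsilon$, a call can be made to yield $\mathrm{kl}(\rho-\varepsilon\|\varepsilon)$ nats of evidence about a positive example. In the worst case it yields no more, and about $\ln(1/P)$ nats are needed. The lower bound uses datasets built from an urn. For additive regret, the matching algorithm is a small modification of the original grid search.

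Section 2 gives notation and reviews earlier work. Section 3 states the lower bound and the algorithms. Section 4 interprets them in terms of the Pareto front, Section 5 evaluates them on an example, and Section 6 concludes. All proofs are in Appendix A.

## 2 Background and Related Work

We first write all the measures considered in a common form.

### 2.1 Notation and Basic Definitions

Let $\mu$ be a probability measure on $\mathcal X\times\mathcal Y$, either a population or the empirical measure of a dataset. The label set $\mathcal Y$ is finite and contains a default label $0$. Examples with $y=0$ are *negative*, and the others are *positive*. Binary classification is the case $\mathcal Y=\{0,1\}$. Let $\mathcal H$ be a set of classifiers.

Write $P=\mu(y\ne0)\in(0,1)$ and $\ell=\ln(1/P)$. Let $\pi$ and $\nu$ be the restrictions of $\mu/P$ to the positive and to the negative examples. Their total masses are $1$ and $(1-P)/P$. The recall and the normalized false positives of a classifier $h$ are
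$$R(h)=\pi(h(x)=y),\qquad Q(h)=\nu(h(x)\neq0).$$
The measures of interest are
$$F_\beta=\frac{(1+\beta^2)R}{\beta^2+R+Q},\qquad \mathit{Jac}=\frac{R}{1+Q}.$$
Both have the form
$$F=\psi(J),\qquad J=\frac{bR}{b+Q}.$$
For $F_\beta$, take $b=\beta^2$ and $\psi(j)=(1+\beta^2)j/(\beta^2+j)$. For the Jaccard index, take $b=1$ and $\psi(j)=j$. In both cases $\psi$ is a concave increasing bijection of $[0,1]$, and its derivative is bounded above and away from zero.

Pseudo-linearity is expressed through the cost $C_s(h)=1-R(h)+sQ(h)$:
$$J(h)\ge j\iff C_{j/b}(h)\le1-j.\tag{1}$$
Finally, $\mathrm{kl}(p\|q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}$ and $z_+=\max(z,0)$.

### 2.2 Related Work

Reductions of linear-fractional measures to weighted classification were also given by Koyejo et al. (2014). Later methods choose the costs more economically, by bisection (Narasimhan et al., 2024) or through sharper bounds (Bascol et al., 2019). Their costs still depend on the label alone. Analyses of plug-in rules carry the same factor $1/P$ (Kotłowski and Dembczyński, 2017; Della Vecchia, 2026, Remark 3).

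The closest work concerns boosting. Our model of the learner is that of Ben-David, Long and Mansour (2001). In this model Feldman (2010, Theorem 3.5) boosts the error to within a factor arbitrarily close to $1/(1-2\varepsilon)$ of the optimum, matching a lower bound of Gavinsky (2003). Combined with (1), Feldman's theorem already reaches every target with $\rho>2\varepsilon$, in $O(\gamma^{-2}P^{-1}\ln(1/P))$ calls, where $\gamma=\rho-2\varepsilon$. **The threshold $2\varepsilon$ is thus inherited from this literature. Our contribution is the exact number of calls and of rounds.**

The most efficient hard-core constructions (Barak, Hardt and Kale, 2009; Vadhan and Zheng, 2013) use $O(\gamma^{-2}\ln(1/P))$ queries at density $P$ and advantage $\gamma$. The same order holds for the dense model theorem (Zhang, 2011). It is not the right order for our problem. At $\rho=3\varepsilon$ it gives $\varepsilon^{-2}\ln(1/P)$, whereas for small $\varepsilon$ the true leading term is about $2.59\,\varepsilon^{-1}\ln(1/P)$.

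Freund (1995) found the optimal number of calls in the realizable case. His lower bound uses random classifiers corrected on heavy examples, and we borrow this device. Lower bounds for parallel boosting in the realizable case are due to Long and Servedio (2013), Karbasi and Larsen (2024), and da Cunha, Høgsgaard and Larsen (2024). In our setting the best classifier makes errors, and the construction has to conceal where they are.

Our algorithms use exponential weights with capping (Herbster and Warmuth, 2001) and online gradient descent (Zinkevich, 2003), which Brukhim et al. (2020) applied to agnostic boosting. We also use the rounding of Holenstein (2005). The resulting classifiers are cascades in the spirit of Viola and Jones (2001).

## 3 Theoretical Framework and Analysis

We define reductions, state the main result, and then present its lower and upper halves.

### 3.1 Learners and Reductions

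Fix $\varepsilon\in(0,\frac12)$. A *call* specifies bounded non-negative weights $u(x,y)$ on the positive examples and $c(x)$ on the negative ones. These define the measure $\sigma=u\pi+c\nu$, of total mass $|\sigma|$. An answer $g$ is *accurate* if
$$\sigma(g(x)\ne y)\le\inf_{h\in\mathcal H}\sigma(h(x)\ne y)+\varepsilon|\sigma|.\tag{2}$$

A *reduction* knows $\mu$ and $\varepsilon$, may be randomized, and has access to $\mathcal H$ only through calls. After receiving answers $g_1,\dots,g_T$, it outputs a classifier $f(x)=\Gamma(g_1(x),\dots,g_T(x))$, for any function $\Gamma$ of its choice. Some restriction of this kind is needed, since otherwise it could memorize the dataset.

We consider two tasks.

- **Target task**, for $0<t<t^\star<1$: achieve $F(f)\ge t$ whenever some $h\in\mathcal H$ has $F(h)\ge t^\star$.
- **Regret task**, for $0<\delta<1$: achieve $F(f)\ge\sup_{h\in\mathcal H}F(h)-\delta$.

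For the target task, put $j=\psi^{-1}(t)$, $j^\star=\psi^{-1}(t^\star)$ and $\rho=(j^\star-j)/(1-j)$. Explicitly,
$$\rho=\frac{\beta^2(t^\star-t)}{(1-t)(1+\beta^2-t^\star)}\quad\text{for }F_\beta,\qquad \rho=\frac{t^\star-t}{1-t}\quad\text{for }\mathit{Jac}.$$
For the regret task, put $\rho=\psi^{-1}(\delta)$. This is the same formula with $t=0$ and $t^\star=\delta$.

A reduction *solves* a task at frequency $P$ if it succeeds with probability at least $\frac12$ on every instance $(\mu,\mathcal H)$ with positive frequency at least $P$, whichever accurate answers it receives. Let $K_{\rm call}(P)$ be the least number of calls with which the task can be solved.

A grid search is naturally run in parallel, so we also count *rounds*. All calls of a round are chosen before any of them is answered. Let $K_{\rm round}(P)$ be the least number of rounds, among reductions that make $o(n/\ln n)$ calls in total on datasets of size $n$. Clearly $K_{\rm round}\le K_{\rm call}$.

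**Theorem 1.** *Fix $\varepsilon$, the measure and one of the two tasks, and let $P\to0$.*

1. *If $\rho<2\varepsilon$, then $K_{\rm round}(P)=\infty$ for all sufficiently small $P$.*
2. *If $\rho>2\varepsilon$, then with $I=\mathrm{kl}(\rho-\varepsilon\|\varepsilon)$,*
$$\frac{\ell}{I}-O(\ln\ell)\le K_{\rm round}(P)\le K_{\rm call}(P)\le(1+o(1))\frac\ell I.$$
3. *For the regret task with $\rho>2\varepsilon$, the upper bound improves to $\ell/I+O(1)$.*

*The lower bounds hold on binary datasets, with all answers in $\mathcal H$, even if calls may also change labels. The upper bounds are achieved deterministically, without relabeling, for any number of classes.*

In particular, the infimum of the $F_1$-regrets that can be guaranteed at every level of imbalance is $4\varepsilon/(1+2\varepsilon)$. Parallel calls do not improve even the leading constant.

### 3.2 Lower Bounds

#### 3.2.1 Label-Dependent Costs

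We first show that a better search over label-dependent costs cannot remove $\Phi$.

**Proposition 2.** *For every $P$ there is a binary instance with optimal $F_\beta$-measure $1$, and an accurate learner, such that every reduction whose weights depend only on the label outputs $f$ with*
$$F_\beta(f)\le\frac{(1+\beta^2)P}{(1+\beta^2)P+\varepsilon(1-P)}.$$

For fixed $\beta$ and $P\le\frac12$, the regret is thus at least of order $\min(1,\Phi\varepsilon)$, whatever the number of calls.

#### 3.2.2 Arbitrary Costs

Against a general reduction, the learner reveals one new random bit per example in each round. A hidden classifier does better than these bits by almost $\varepsilon$ on the negatives and by almost $\varepsilon$ on a group of hard positives. The next proposition turns any exchangeable law for the bits of the hard positives into a dataset.

**Proposition 3.** *Let $0<\varepsilon'<\varepsilon$, $v\in[0,1)$ and $P,\zeta\in(0,1)$. Let $B_1,\dots,B_{K+1}$ be exchangeable bits, and set*
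$$\varpi=\Pr(B_{K+1}=1\mid B_1,\dots,B_K),\qquad r=\mathbb E\min(1,\varpi+\varepsilon').$$
*Suppose that the law of $(B_1,\dots,B_K)$ is pointwise at most $\Lambda$ times the law of $K$ independent Bernoulli$(\varepsilon')$ bits.*

*Then for every $K$-round reduction making $o(n/\ln n)$ calls, there are a binary dataset with positive frequency at least $P$, a finite class $\mathcal H$, and an accurate learner with answers in $\mathcal H$, such that*
$$\max_{h\in\mathcal H}J(h)\ge v+(1-v)r-\zeta,$$
*while with probability at least $1-\zeta$ the output satisfies*
$$J(f)\le\max\Big\{v,\frac{b\Lambda P}{1-P}\Big\}+\zeta.$$

We need $r$ large and $\Lambda$ small. With independent bits, a few lucky positives would collect many ones and become recognizable. Drawing the bits from an urn without replacement prevents this.

**Proposition 4.** *Fix $\rho\in(2\varepsilon,1)$ and let $I=\mathrm{kl}(\rho-\varepsilon\|\varepsilon)$. For all small $P$, the hypotheses of Proposition 3 can be met with*
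$$K\ge\frac\ell I-O(\ln\ell),\qquad r\ge\rho+\frac I\ell,\qquad \Lambda P=O(\ell^{-2}).$$

### 3.3 Algorithms Matching the Lower Bound

For $\rho\in(2\varepsilon,1)$, define
$$p=\rho-\varepsilon,\qquad I=\mathrm{kl}(p\|\varepsilon),\qquad a=\ln\frac{p(1-\varepsilon)}{\varepsilon(1-p)},\qquad\lambda=\frac{p-\varepsilon}{a\,\varepsilon(1-\varepsilon)}.$$
All four numbers are positive. Both algorithms maintain a probability density $w$ with respect to $\nu$. They weight the negatives by $\lambda w$, up to a cap, and give the positives total weight one. Each answer is summarized by a hit rate $\hat r$ and a false alarm rate $\hat q$. We say that the answer *passes* if
$$\hat r-\lambda\hat q\ge\rho-(1+\lambda)\varepsilon.$$

**Lemma 5.** *If $\hat q\ge0$ and the answer passes, then $a\hat r-\ln\big(1+(e^a-1)\hat q\big)\ge I$.*

The asymmetry $\lambda$ is what gives the exact constant. With this value, the learner gains nothing by moving its error allowance from one class to the other.

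#### 3.3.1 The Regret Task

Algorithm 1 runs through a finite set $S$ of positive costs, as the original reduction does. However, a negative example is charged the full cost $s$ only after it has been misclassified often enough.

> **Algorithm 1: grid search with discounted costs**
>
> Set $w\equiv P/(1-P)$ once. For each $s\in S$, repeat:
> 1. Let $U=\{x:\lambda w(x)<s\}$. Call the learner with $u\equiv1$ and $c=\min(s,\lambda w)$, obtaining $g$.
> 2. Let $\hat r=\pi(x\in U,\ g(x)=y)$ and $\hat q=\int_{U\cap\{g\ne0\}}w\,d\nu$.
> 3. If the answer passes, multiply $w$ by $e^a$ on $U\cap\{g\neq0\}$, and then divide $w$ everywhere by $1+(e^a-1)\hat q$.
> 4. Otherwise, let $f_s$ equal $0$ on $U$ and $g$ elsewhere, and move to the next cost.

**Proposition 6.** *Algorithm 1 makes at most*
$$|S|+\frac1I\Big(\ln\frac{e^a\max S}{\lambda P}\Big)_+$$
*calls, and $C_s(f_s)\le\inf_{h\in\mathcal H}C_s(h)+\rho$ for every $s\in S$.*

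The price of imbalance is paid once for the whole grid. Moreover, a coarse grid causes no additional loss.

**Corollary 7.** *Suppose that $\rho=\psi^{-1}(\delta)>2\varepsilon$, and take $S=\{i\rho/b:1\le i\le\lfloor1/\rho\rfloor\}$. The classifier $f_s$ with the largest value of $F$ has regret at most $\delta$.*

#### 3.3.2 The Target Task

For the target task, the excess cost has to be proportional to the optimal cost. The difficulty is that the learner may concentrate its hits on a few positives and leave the rest behind. Algorithm 2 therefore also reweights the positives. When an answer does not pass, it certifies that the positives just queried are hard for every $h\in\mathcal H$, and they are discarded.

Let $1/\eta$ be a positive integer and let $\tau=\eta\min S/\lambda$. Let $K$ be the least positive integer such that
$$KI-a\sqrt K/\eta>\ln(\tau/P).\tag{3}$$
For fixed $\rho$, $\eta$ and $S$, we have $K=\ell/I+O(\sqrt\ell)$. A function $k(x,y)\in[0,1]$ records the fraction of each positive example that is kept. Let
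$$\mathcal D_k=\Big\{u:0\le u\le k,\ \int u\,d\pi=\eta\Big\}.$$
Projections are taken in $L^2(\pi)$.

> **Algorithm 2: filter**
>
> Set $k\equiv1$, $u\equiv\eta$, $w\equiv P/(1-P)$ and $V\equiv0$. If $w>\tau$, return $A=\mathcal X$ and $k$. Otherwise repeat until $K$ answers have passed:
> 1. Call the learner with weights $u/\eta$ and $\lambda w$, obtaining $g$. Put $\bar g=\mathbf 1[g\ne0]$.
> 2. Let $\hat r=\int(u/\eta)\mathbf 1[g=y]\,d\pi$ and $\hat q=\int w\bar g\,d\nu$.
> 3. If the answer passes, add $\bar g$ to $V$, and replace $u$ by the projection of $u-\bar g/\sqrt K$ on $\mathcal D_k$. Put $\tilde w=we^{a\bar g}/(1+(e^a-1)\hat q)$, and replace $w$ by $\min(\tau,\kappa\tilde w)$, where $\kappa\ge1$ makes its $\nu$-integral one.
> 4. Otherwise, replace $k$ by $k-u$. If $\int k\,d\pi=0$, return $A=\emptyset$ and $k$. If not, project $u$ on the new $\mathcal D_k$.
>
> Return $k$ and $A=\{V\ge\theta\}$, where $\theta$ is the least integer with $\nu(V\ge\theta)<1/\tau$.

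**Proposition 8.** *Algorithm 2 makes at most $K+1/\eta$ calls. Its output satisfies $\nu(A)<1/\tau$ and $\int_{x\notin A}k\,d\pi<\eta$. Moreover, for all $h\in\mathcal H$ and $s\in S$,*
$$(1-\rho)\int(1-k)\,d\pi\le\int(1-k)\mathbf 1[h\ne y]\,d\pi+\eta sQ(h).\tag{4}$$

Inside $A$, the mass of the negatives is bounded independently of $P$, so ordinary agnostic boosting can finish the work. The next lemma is a form of Feldman's guarantee. We prove it in order to cover several classes.

**Lemma 9.** *Let $\sigma$ be a weighted measure as in (2), with $|\sigma|\le M$. With $T$ calls, a reduction can find $f'$ such that*
$$(1-2\varepsilon)\,\sigma(f'\ne y)\le\inf_{h\in\mathcal H}\sigma(h\ne y)+M/\sqrt T.$$

**Corollary 10.** *Fix $\rho\in(2\varepsilon,1)$, $\eta$ and $S$. With $\ell/I+O(\sqrt\ell)$ calls, a reduction can find classifiers $f_s$, $s\in S$, such that*
$$(1-\rho)\,C_s(f_s)\le(1+\eta)\inf_{h\in\mathcal H}C_s(h)+2\eta.$$

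### 3.4 Beyond Binary $F$-measure

With several positive labels, the formulas of Section 2.1 are the multiclass micro-$F$-measure and micro-Jaccard index of Puthiya Parambath et al. (2015). Our bounds on the number of calls do not involve the number of classes.

The multilabel micro-averaged measures are binary measures on pairs formed by an example and a label. The algorithms apply if the learner accepts a weight for each pair, and $P$ is then the mean label frequency. With $L$ labels and a constant average number of labels per example, the leading term is $(\ln L)/I$.

## 4 Relationship to Multi-Objective Optimization

Consider the plane of false negative and false positive rates. For label-dependent weights, (2) says that the answer is at least as good as every point of the Pareto front translated by $(\varepsilon,\varepsilon)$. The $F$-measure is sensitive to false positive rates of order $P$, so the second coordinate of this translation produces the factor $\Phi$.

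For each prescribed weighted sum, Proposition 6 replaces the translation by $(\rho,0)$. Theorem 1 shows that, for rare classes, removing the error from one objective must at least double it in the other. It also gives the number of weighted-sum problems that this transfer requires.

## 5 Numerical Illustration

The table evaluates our formulas for $F_1$ with $\varepsilon=0.01$ and $\delta=0.2$; it does not report an experiment. Here $\rho=1/9$, $a\approx2.410$, $\lambda\approx3.818$ and $I\approx0.1472$. The instance is that of Proposition 2, whose optimum is $1$.

| $P$ | $F_1$ with label-dependent costs, any number of calls | $F_1$ with Algorithm 1 | Calls of Algorithm 1 |
|---|---|---|---|
| $10^{-2}$ | $\le0.67$ | $\ge0.8$ | $\le47$ |
| $10^{-4}$ | $\le0.02$ | $\ge0.8$ | $\le78$ |
| $10^{-6}$ | $\le0.0002$ | $\ge0.8$ | $\le110$ |

## 6 Conclusion

The factor $1/P$ in the reduction of the $F$-measure to cost-sensitive classification is unavoidable with label-dependent costs. General reductions can remove it, and the optimal price is $\ln(1/P)/\mathrm{kl}(\rho-\varepsilon\|\varepsilon)$ calls to leading order, whether or not calls are made in parallel.

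Like the original analysis, ours concerns optimization under a fixed measure and does not address generalization. The lower bound is for black-box reductions, and its class $\mathcal H$ grows with the dataset, so particular classes may allow more. We leave open the boundary case $\rho=2\varepsilon$ and the exact second-order terms.

## Appendix A. Proofs of Propositions and Corollaries

### Proof of Proposition 2

Let $x=(y,z)$, where $z$ is the label flipped independently with probability $\varepsilon$. Let $\mathcal H$ consist of the two coordinate maps. The first has $F_\beta=1$. Under label-dependent weights the second has error exactly $\varepsilon|\sigma|$, so the learner may always return it.

The output is then a function of $z$. Either it is identically zero and $F_\beta=0$, or it has $Q\ge\varepsilon(1-P)/P$. The claim follows from $F_\beta\le(1+\beta^2)/(1+\beta^2+Q)$. ∎

### Proof of Proposition 3

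All parameters are fixed and $n\to\infty$. Let $T=o(n/\ln n)$ bound the number of calls. Put $\xi=(\varepsilon-\varepsilon')/2$ and $m=\lceil\xi^{-2}\ln n\rceil$, so that $Tm=o(n)$.

*The instance.* The dataset is $\{1,\dots,n\}$, with $n_+=\lceil Pn\rceil$ positives. Of these, $\lfloor vn_+\rfloor$ are *easy* and the others are *hard*. Independently for each point $x$, draw bits $z_1(x),\dots,z_K(x)$ and $h^\circ(x)$ as follows.

- For a negative point, the $z_i(x)$ are independent Bernoulli$(\varepsilon')$ and $h^\circ(x)=0$.
- For an easy point, all bits equal $1$.
- For a hard point, the $z_i(x)$ are a copy of $(B_1,\dots,B_K)$. Given these, $h^\circ(x)$ is Bernoulli$(\min(1,\varpi+\varepsilon'))$.

Let $\mathcal G_i$ be the set of classifiers that differ from one of $z_1,\dots,z_i$ on at most $m$ points. Let $\mathcal H=\mathcal G_K\cup\{h^\circ\}$.

Condition on $z_1,\dots,z_{i-1}$. The points remain independent, and by exchangeability $z_i,\dots,z_K$ have the same conditional law. At a hard point, exchangeability also gives
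$$\mathbb E[\varpi\mid B_1,\dots,B_{i-1}]=\mathbb E[B_i\mid B_1,\dots,B_{i-1}].$$
Since $0\le\min(1,\varpi+\varepsilon')-\varpi\le\varepsilon'$, it follows that
$$\big|\mathbb E[h^\circ(x)-z_i(x)\mid z_1,\dots,z_{i-1}]\big|\le\varepsilon'.\tag{5}$$
At negative and easy points, (5) is immediate.

*The learner.* The *ideal answer* to a call in round $i$ is the minimizer of the weighted error over $\mathcal G_i$, with ties broken lexicographically. The learner gives the ideal answer if it is accurate, and an exact minimizer over $\mathcal H$ otherwise. It is therefore always accurate.

We analyze the run in which all answers are ideal, and show that with probability $1-o(1)$ they are all accurate. On that event, this run coincides with the real one.

*Accuracy of ideal answers.* Condition on the random seed of the reduction and on $z_1,\dots,z_{i-1}$. This fixes the calls of round $i$. Consider one of them, with arbitrary target labels and with weights $\omega_x$ normalized to sum to one. (A call of total weight zero is trivial.)

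For a classifier $g$, let $\varphi(g)$ be the weight of its errors after the $m$ heaviest errors are deleted. The ideal answer has error $\min_{l\le i}\varphi(z_l)$. The optimal error in $\mathcal H$ is at least the minimum of $\varphi(z_1),\dots,\varphi(z_K),\varphi(h^\circ)$.

Adding $x$ to the set of errors does not decrease $\varphi$, and it increases $\varphi$ by at most $\omega_x$. The increase is also at most $1/m$. Indeed, among $x$ and the previously deleted points we may delete the $m$ heaviest. This leaves at most one of them, which is the lightest of $m+1$ points.

Thus $\varphi$ has bounded differences $\min(\omega_x,1/m)$, whose squares sum to at most $1/m$. For a random classifier $g$ with independent values, the bounded differences inequality (McDiarmid, 1989) gives
$$\Pr\big(|\varphi(g)-\mathbb E\varphi(g)|>\xi\big)\le2e^{-2m\xi^2}\le2n^{-2}.$$

We have $\mathbb E\varphi(z_l)=\mathbb E\varphi(z_i)$ for $l\ge i$. By (5), the conditional laws of $z_i$ and $h^\circ$ can be coupled so that they differ at each point with probability at most $\varepsilon'$. Hence $\mathbb E\varphi(z_i)\le\mathbb E\varphi(h^\circ)+\varepsilon'$. Outside an event of probability at most $2(K+1)n^{-2}$, we therefore have
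$$\varphi(z_i)\le\min\{\varphi(z_i),\dots,\varphi(z_K),\varphi(h^\circ)\}+\varepsilon'+2\xi.$$
Since $\varepsilon'+2\xi=\varepsilon$, the ideal answer is accurate. A union bound over the at most $T$ calls of each of the $K$ rounds proves the claim.

*Quality of the output.* Outside a set of at most $Tm=o(n)$ points, every ideal answer coincides with one of the $z_i$. Outside this set, the output thus equals $\Gamma'(z_1(x),\dots,z_K(x))$ for some Boolean function $\Gamma'$.

By the law of large numbers, the frequencies of the $2^K$ bit patterns among hard points and among negative points converge in probability to their expectations. Let $q$ be $(1-P)/P$ times the probability that $\Gamma'=1$ on independent Bernoulli$(\varepsilon')$ bits. With probability $1-o(1)$, simultaneously for all $\Gamma'$,
$$Q(f)\ge q-o(1),\qquad R(f)\le v+\frac{\Lambda P}{1-P}\,q+o(1).$$
Consequently,
$$J(f)\le\frac{b\,v+q\cdot b\Lambda P/(1-P)}{b+q}+o(1)\le\max\Big\{v,\frac{b\Lambda P}{1-P}\Big\}+o(1).$$
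Also $Q(h^\circ)=0$, so $J(h^\circ)=R(h^\circ)$, which converges in probability to $v+(1-v)r$.

For large $n$, both conclusions hold with probability at least $1-\zeta$ over the instance and the seed. Fix an instance for which they hold with probability at least $1-\zeta$ over the seed. ∎

### Proof of Proposition 4

Set
$$N=\Big\lfloor\frac{\ell-3\ln\ell}{I}\Big\rfloor,\quad p'=\frac{\lceil(\rho-\varepsilon)N\rceil+3}{N},\quad\varepsilon'=\varepsilon-\frac1N,\quad K=N-\Big\lceil\frac{2\ln N}{(1-\rho)^2}\Big\rceil.$$
Then $K=\ell/I-O(\ln\ell)$. Let $(B_1,\dots,B_N)$ be uniform among the bit sequences with exactly $p'N$ ones.

*Bound on $r$.* The variable $\varpi$ is the fraction of ones among the last $N-K$ bits, and its mean is $p'$. For large $N$ we have $1-\varepsilon-p'\ge(1-\rho)/2$. Hoeffding's (1963) inequality for sampling without replacement gives
$$\Pr(\varpi>1-\varepsilon)\le e^{-(N-K)(1-\rho)^2/2}\le1/N.$$
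Hence $r\ge p'+\varepsilon'-1/N\ge\rho+1/N\ge\rho+I/\ell$.

*Bound on $\Lambda$.* The mode of the binomial law with parameters $N$ and $p'$ is $p'N$, so
$$\binom N{p'N}p'^{\,p'N}(1-p')^{(1-p')N}\ge\frac1{N+1}.$$
Each sequence therefore has probability at most $\Lambda=(N+1)e^{N\,\mathrm{kl}(p'\|\varepsilon')}$ times its probability under independent Bernoulli$(\varepsilon')$ bits. Summing over the last $N-K$ bits preserves this inequality.

The function $\mathrm{kl}$ is smooth near $(\rho-\varepsilon,\varepsilon)$, and $(p',\varepsilon')$ lies within $O(1/N)$ of that point. Thus
$$N\,\mathrm{kl}(p'\|\varepsilon')\le NI+O(1)\le\ell-3\ln\ell+O(1),$$
which gives $\Lambda P=O(\ell^{-2})$. ∎

### Proof of Lemma 5

The function $q\mapsto\ln(1+(e^a-1)q)$ is concave. At $q=\varepsilon$, its value is $\ln\frac{1-\varepsilon}{1-p}$ and its derivative is $a\lambda$. Passing means that $\hat r-\lambda(\hat q-\varepsilon)\ge p$. Hence
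$$a\hat r-\ln(1+(e^a-1)\hat q)\ge a\hat r-a\lambda(\hat q-\varepsilon)-\ln\frac{1-\varepsilon}{1-p}\ge ap-\ln\frac{1-\varepsilon}{1-p}=I.\qquad∎$$

### Proof of Proposition 6

The update preserves $\int w\,d\nu=1$. It increases $w$ only on $U$, where $w<s/\lambda$, and by a factor of at most $e^a$. Therefore
$$w\le\max\{P/(1-P),\ e^a\max S/\lambda\}$$
throughout the run.

On a positive example, $g=y$ implies $g\ne0$. By Lemma 5, each passing answer thus increases $\int\ln w\,d\pi$ by at least $I$. This integral starts at $\ln(P/(1-P))$, so the number of passing answers is at most $I^{-1}\big(\ln(e^a\max S/(\lambda P))\big)_+$. Exactly one answer per cost does not pass, which proves the count.

Consider that answer for the cost $s$, and let $\sigma$ be the measure of its call. Then $|\sigma|\le1+\lambda$. Since $c\le s$, (2) gives, for every $h\in\mathcal H$,
$$\sigma(g\ne y)\le C_s(h)+(1+\lambda)\varepsilon.$$
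The false positives of $f_s$ lie outside $U$, where $c=s$, so $C_s(f_s)=\sigma(f_s\ne y)$. Replacing $g$ by $0$ on $U$ loses hits of weight $\hat r$ and removes false positives of weight $\lambda\hat q$. Hence
$$C_s(f_s)=\sigma(g\neq y)+\hat r-\lambda\hat q<C_s(h)+\rho.\qquad∎$$

### Proof of Corollary 7

Let $h\in\mathcal H$ and $j=J(h)$. If $j\le\rho$, then $F(h)\le\delta$ and there is nothing to prove. Otherwise some $s\in S$ satisfies $j-\rho\le bs\le j$. Since $C_s$ is non-decreasing in $s$, Proposition 6 and (1) give
$$C_{(j-\rho)/b}(f_s)\le C_s(f_s)\le C_{j/b}(h)+\rho\le1-(j-\rho).$$
Thus $J(f_s)\ge j-\rho$. By concavity, $\psi(j)-\psi(j-\rho)\le\psi(\rho)=\delta$. ∎

### A Standard Inequality

The next two proofs use the following bound (Zinkevich, 2003). Work in $L^2$ of a probability measure. Let $u_1$ and $u^\star$ take values in $[0,1]$, and let $|d_i|\le1$. Suppose that $u_{i+1}$ is obtained from $u_i-d_i/\sqrt T$ by one or more projections on closed convex sets containing $u^\star$. Then
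$$\sum_{i=1}^T\langle u_i-u^\star,d_i\rangle\le\sqrt T.\tag{6}$$
Indeed, such projections do not increase the distance to $u^\star$, so
$$\|u_{i+1}-u^\star\|^2\le\|u_i-u^\star\|^2-\tfrac2{\sqrt T}\langle u_i-u^\star,d_i\rangle+\tfrac1T.$$
Summing over $i$ gives (6).

### Proof of Proposition 8

If the algorithm returns at once, then $\nu(\mathcal X)<1/\tau$ and $k\equiv1$, so all claims hold. Assume from now on that $\tau\nu(\mathcal X)\ge1$.

*The steps are well defined.* The integral of $\min(\tau,\kappa\tilde w)$ is continuous in $\kappa$ and is at most $1$ at $\kappa=1$. It equals $\tau\nu(\mathcal X)$ for large $\kappa$, because $\tilde w$ takes finitely many values, all positive. So a suitable $\kappa$ exists.

Each execution of step 4 lowers $\int k\,d\pi$ by exactly $\eta$. Hence $\mathcal D_k$ is non-empty whenever it is used, and step 4 occurs at most $1/\eta$ times. This gives the number of calls.

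*Inequality (4).* Every call has total weight $1+\lambda$, and its answer has error $1-\hat r+\lambda\hat q$. If the answer does not pass, (2) implies that every $h\in\mathcal H$ has error greater than $1-\rho$. Since $\lambda w\le\lambda\tau\le\eta s$, multiplying by $\eta$ gives
$$(1-\rho)\int u\,d\pi\le\int u\,\mathbf 1[h\ne y]\,d\pi+\eta^2sQ(h).$$
There are at most $1/\eta$ such calls, and their functions $u$ sum to the final $1-k$. Adding the inequalities proves (4).

*The set $A$.* The bound on $\nu(A)$ holds by construction. If the algorithm returns in step 4, the remaining claim is trivial. Otherwise, number the passing answers $i=1,\dots,K$ and put $Z_i=1+(e^a-1)\hat q_i$.

Let $w^\star$ be any function with $0\le w^\star\le\tau$ and $\int w^\star d\nu=1$. In one update, write $w'=\min(\tau,\kappa\tilde w)$ and $d=\ln(w'/\tilde w)$. Then $d\le\ln\kappa$, with equality wherever $w'<\tau$. Therefore $(w^\star-w')(d-\ln\kappa)\ge0$ pointwise. Integrating gives
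$$\int w^\star d\;d\nu\ge\int w'd\;d\nu\ge0,$$
because the second integral is a relative entropy. Thus
$$\int w^\star\ln(w'/w)\,d\nu\ge a\int w^\star\bar g_i\,d\nu-\ln Z_i.$$
The initial $w$ is at least $P$ and the final one is at most $\tau$. Summing over $i$ yields
$$a\int w^\star V\,d\nu\le\ln(\tau/P)+\sum_i\ln Z_i.\tag{7}$$

Now let $u^\star$ belong to the final $\mathcal D_k$. It then belongs to all the earlier ones. We apply (6) with $d_i=\bar g_i$, followed by Lemma 5 and (3):
$$a\int\frac{u^\star}\eta V\,d\pi\ge a\sum_i\hat r_i-\frac{a\sqrt K}\eta>\ln(\tau/P)+\sum_i\ln Z_i.\tag{8}$$

By minimality of $\theta$, we have $\nu(V\ge\theta-1)\ge1/\tau$. So we may take
$$w^\star=\frac{\mathbf 1[V\ge\theta-1]}{\nu(V\ge\theta-1)},$$
and the left side of (7) is then at least $a(\theta-1)$.

Suppose that $\int_{x\notin A}k\,d\pi\ge\eta$. Then a multiple of $k\,\mathbf 1[V\le\theta-1]$ lies in $\mathcal D_k$. For this choice of $u^\star$, the left side of (8) is at most $a(\theta-1)$. This contradicts (7) and (8). ∎

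### Proof of Lemma 9

We may assume $|\sigma|>0$. Start from $u_1\equiv1$. At step $i$, call the learner on the measure $u_i\sigma$, obtaining $g_i$. Put $d_i=\varepsilon-\mathbf 1[g_i\ne y]$, and let $u_{i+1}$ be $u_i-d_i/\sqrt T$ clipped to $[0,1]$. By (2), we have $-\int u_id_i\,d\sigma\le\sigma(h\ne y)$ for every $h\in\mathcal H$.

Let $v_y(x)$ be the fraction of the $T$ answers that predict $y$ at $x$. The average of the $-d_i$ is $1-\varepsilon-v_y(x)$. Apply (6) in $L^2(\sigma/|\sigma|)$, with $u^\star$ the indicator that this average is positive. We obtain
$$\int(1-\varepsilon-v_y(x))_+\,d\sigma\le\sigma(h\ne y)+M/\sqrt T.$$

Put
$$q_y(x)=\min\Big\{1,\frac{(v_y(x)-\varepsilon)_+}{1-2\varepsilon}\Big\}.$$
Then $\sum_yq_y(x)\le1$. This is clear if at most one $v_y(x)$ exceeds $\varepsilon$, and otherwise $\sum_y(v_y(x)-\varepsilon)_+\le1-2\varepsilon$.

For each $x$, lay intervals of lengths $q_y(x)$ end to end in $[0,1]$, in a fixed order of the labels. Draw a single uniform number and predict the label whose interval contains it, or $0$ if there is none. The probability of an error on $(x,y)$ is at most
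$$1-q_y(x)\le\frac{(1-\varepsilon-v_y(x))_+}{1-2\varepsilon}.$$
The claimed bound therefore holds in expectation. Only finitely many classifiers can arise, and we take $f'$ to be the best of them. ∎

### Proof of Corollary 10

Run Algorithm 2 once. For each $s\in S$, let $\sigma$ be the restriction of $k\pi+s\nu$ to $A$. Its mass is at most $M=1+s/\tau$. Apply Lemma 9 with $T=\lceil M^2/\eta^2\rceil$, which does not depend on $P$. Let $f_s$ equal $f'$ on $A$ and $0$ elsewhere. By Proposition 8,
$$C_s(f_s)\le\int(1-k)\,d\pi+\eta+\sigma(f'\ne y).$$
Multiply by $1-\rho$, which is less than $1-2\varepsilon$. By (4) and Lemma 9, every $h\in\mathcal H$ satisfies
$$(1-\rho)C_s(f_s)\le\int(1-k)\mathbf 1[h\ne y]\,d\pi+\sigma(h\ne y)+\eta sQ(h)+2\eta.$$
The first two terms sum to at most $C_s(h)$, and $sQ(h)\le C_s(h)$. ∎

### Proof of Theorem 1

*Upper bounds.* The bounds on the number of calls in Propositions 6 and 8 are non-increasing in $P$. They therefore cover all instances with positive frequency at least $P$. Every classifier constructed is a function of the answers' predictions. Proposition 6 and Corollary 7 prove part 3, and hence the upper bound of part 2 for the regret task.

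For the target task, let $s=j/b$. By (1), some $h\in\mathcal H$ has
$$C_s(h)\le C_{j^\star/b}(h)\le1-j^\star=(1-\rho)(1-j).$$
Fix $\rho'\in(2\varepsilon,\rho)$, and choose $\eta$ so small that
$$(1+\eta)(1-\rho)(1-j)+2\eta\le(1-\rho')(1-j).$$
Corollary 10, applied with $\rho'$ and $S=\{s\}$, gives $C_s(f_s)\le1-j$. By (1), $F(f_s)\ge t$. Hence
$$\limsup_{P\to0}\frac{K_{\rm call}(P)}\ell\le\frac1{\mathrm{kl}(\rho'-\varepsilon\|\varepsilon)},$$
and we let $\rho'$ increase to $\rho$.

*Lower bound in part 2.* Take the bits of Proposition 4 and any $K$-round reduction.

For the target task, $r>\rho$ gives $j+(1-j)r>j^\star$. Choose $v<j$ with $v+(1-v)r>j^\star$. For small $P$ we have $b\Lambda P/(1-P)<j$. Proposition 3, with $\zeta$ small enough, yields an instance with $\max_{\mathcal H}J\ge j^\star$ on which $J(f)<j$ with probability greater than $\frac12$.

For the regret task, take $v=0$ and $\zeta=\ell^{-2}$. With probability greater than $\frac12$, the regret is at least
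$$\psi(\rho+I/\ell-\ell^{-2})-\psi(O(\ell^{-2})).$$
By the bounds on $\psi'$, this exceeds $\psi(\rho)=\delta$ for large $\ell$.

In both cases $K_{\rm round}(P)>K\ge\ell/I-O(\ln\ell)$.

*Part 1.* Choose $\varepsilon'<\varepsilon$ with $2\varepsilon'>\rho$, and let the $B_i$ be independent Bernoulli$(\varepsilon')$. Then $\Lambda=1$ and $r=2\varepsilon'>\rho$ for every $K$. For the target task, the preceding argument applies as soon as $bP/(1-P)<j$. For the regret task, take $v=0$ and $\zeta$ small. The reduction then fails as soon as $\psi(2\varepsilon')-\psi(bP/(1-P))>\delta$. Both conditions hold for small $P$, and neither involves $K$. ∎

## References

- B. Barak, M. Hardt and S. Kale. The uniform hardcore lemma via approximate Bregman projections. *SODA*, 2009.
- K. Bascol, R. Emonet, E. Fromont, A. Habrard, G. Metzler and M. Sebban. From cost-sensitive classification to tight F-measure bounds. *AISTATS*, 2019.
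- S. Ben-David, P. Long and Y. Mansour. Agnostic boosting. *COLT*, 2001.
- N. Brukhim, X. Chen, E. Hazan and S. Moran. Online agnostic boosting via regret minimization. *NeurIPS*, 2020.
- A. da Cunha, M. M. Høgsgaard and K. G. Larsen. Optimal parallelization of boosting. *NeurIPS*, 2024.
- A. Della Vecchia. Post-processing guarantees for classification under linear-fractional performance metrics. arXiv:2612.30340, 2026.
- V. Feldman. Distribution-specific agnostic boosting. *ICS*, 2010. arXiv:0909.2927.
- Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 1995.
- D. Gavinsky. Optimally-smooth adaptive boosting and application to agnostic learning. *JMLR*, 2003.
- M. Herbster and M. Warmuth. Tracking the best linear predictor. *JMLR*, 2001.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- T. Holenstein. Key agreement from weak bit agreement. *STOC*, 2005.
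- A. Karbasi and K. G. Larsen. The impossibility of parallelizing boosting. *ALT*, 2024.
- W. Kotłowski and K. Dembczyński. Surrogate regret bounds for generalized classification performance metrics. *Machine Learning*, 2017.
- O. Koyejo, N. Natarajan, P. Ravikumar and I. Dhillon. Consistent binary classification with generalized performance metrics. *NIPS*, 2014.
- P. Long and R. Servedio. Algorithms and hardness results for parallel large margin learning. *JMLR*, 2013.
- C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
- H. Narasimhan, H. G. Ramaswamy, S. K. Tavker, D. Khurana, P. Netrapalli and S. Agarwal. Consistent multiclass algorithms for complex metrics and constraints. *JMLR*, 2024.
- S. Puthiya Parambath, N. Usunier and Y. Grandvalet. Optimizing F-measures by cost-sensitive classification. *NIPS*, 2014.
- S. Puthiya Parambath, N. Usunier and Y. Grandvalet. Optimizing pseudo-linear performance measures: application to F-measure. arXiv:1505.00199, 2015.
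- S. Vadhan and C. J. Zheng. A uniform min-max theorem with applications in cryptography. *CRYPTO*, 2013.
- P. Viola and M. Jones. Rapid object detection using a boosted cascade of simple features. *CVPR*, 2001.
- J. Zhang. On the query complexity for showing dense model. *ECCC*, 2011.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
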